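# A Critical Discount Factor for Nonparametric Q-Learning in Continuous Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Watkins' Q-learning update in a reproducing kernel Hilbert space (RKHS) over a $d$-dimensional state-action space, and ask whether a kernel can make it converge in every Markov decision problem. The answer changes at the discount factor $\sqrt3/2$. For $\gamma>\sqrt3/2$, every kernel either fails with probability 1 on some smooth problem, or needs $\exp(\epsilon^{-d+o(1)})$ samples to learn some Lipschitz action-value function, along a sequence of accuracies $\epsilon\to0$. Matérn kernels, and Gaussian kernels with $d\ge2$, fall in the first case, even under uniform sampling and with $Q^*$ in the RKHS. The exponent $d$ is optimal: for every $\gamma<1$ we construct a kernel for which the unmodified off-policy update converges uniformly in every problem with continuous $Q^*$, using $\exp(O(\epsilon^{-d}))$ samples when $Q^*$ is Lipschitz. For policy evaluation the constant is also optimal: for each $\gamma<\sqrt3/2$, a second kernel converges at a polynomial rate. For control we obtain a polynomial rate when $\gamma<1/2$.

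## I. Introduction

Markov decision problems (MDPs) with finitely many states and actions can be solved from off-policy samples by Q-learning [1], [2]. In continuous spaces the table must be replaced by a function class, and the same update may then diverge [3], [4]. This is the "deadly triad" of approximation, bootstrapping and off-policy data [5]. The known counterexamples use particular features, so they leave open whether a well-chosen universal approximator removes the difficulty. The goal of this work is to answer that question for kernels.

The question arises in the work of Koppel, Tolstaya, Stump and Ribeiro [6]. They analyze a compositional gradient method in an RKHS, but their best experimental results use the kernel form of Watkins' update, alone or in a hybrid. They observe steady convergence with a Gaussian kernel, suggest a connection to stochastic fixed point methods, and leave it open.

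Existing guarantees take one of two routes. The first uses a special approximation scheme or changes the update. Examples are averaging and interpolation [7]–[10] and target networks [11]; see [12], [13] for recent infinite-dimensional schemes designed for stability. The second keeps the update and restricts the problem, by tying the sampling distribution to the target policy [14], [15], by taking a small discount [16], or by adapting the features to the dynamics [17]. Closest to us are [18] and [19], which study how the Gram matrix affects stability on a finite set of pairs. We know of no earlier obstruction that applies to all kernels, and of no fixed universal kernel for which the plain off-policy update was shown to converge for all dynamics at an arbitrary prescribed discount.

We provide both. Above $\gamma=\sqrt3/2$, a kernel that approximates Lipschitz functions even slightly efficiently is unstable (Theorem 1). Consequently no kernel achieves the rate $(\log t)^{-\beta}$ with $\beta>1/d$ (Corollary 1). A hierarchical kernel achieves $(\log t)^{-1/d}$ at any given discount (Theorem 2). Below $\sqrt3/2$, the achievable rate for evaluation becomes polynomial (Theorem 3).

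Several ideas come from elsewhere. Building a destabilizing feedback from an input of large gain is standard in robust control [20]. We find that input using Lewis's change of density [21], and the passage to almost sure non-convergence is in the spirit of [22]. Stabilization by widely separated gains goes back to Fisher and Fuller [23], and our analysis extends the two time-scale argument [24] to infinitely many scales.

## II. Markov Decision Processes

States are $s\in\mathcal S=[0,1]^p$ with $p\ge1$, and actions are $a\in\mathcal A=[0,1]^q$ with $q\ge0$. Write $x=(s,a)\in\mathcal X=\mathcal S\times\mathcal A$ and $d=p+q$. At $x$, the process produces a bounded random reward $r$ and a next state $s'$. The discount is $\gamma\in(0,1)$. For a function on $\mathcal X$, $\|\cdot\|$ is the supremum norm.

In a *control* problem we set $V_Q(s)=\sup_aQ(s,a)$. An *evaluation* problem also specifies a policy $\pi$, and we set $V_Q(s)=Q(s,\pi(s))$. The two coincide when $q=0$. In both cases the Bellman operator
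$$(\mathscr BQ)(x)=\mathbb E[r+\gamma V_Q(s')\mid x]$$
is a $\gamma$-contraction in $\|\cdot\|$, and $Q^*$ denotes its fixed point.

**Reproducing Kernel Hilbert Spaces.** Let $\kappa$ be a kernel on $\mathcal X$ with RKHS $\mathcal H$, and write $\kappa_x=\kappa(x,\cdot)$. We say that $\kappa$ has *order* $\beta>0$ if every Lipschitz $f$ satisfies
$$\inf\{\|f-h\|:\ \|h\|_{\mathcal H}\le e^T\}=O(T^{-\beta})\qquad(T\to\infty).\tag{1}$$
This is a weak requirement, since it allows the norm to grow exponentially in the accuracy.

By Jackson's theorem, a Lipschitz function is within $O(1/k)$ of a polynomial of degree $k$. Such a polynomial has $C^r$ norm $k^{O(1)}$. Hence a kernel whose RKHS contains $C^r$ for some $r$, such as a Matérn kernel, has every order.

For the Gaussian kernel $\exp\{-\frac12(x-y)^\top\Sigma(x-y)\}$ with positive diagonal $\Sigma$, apply Jackson's theorem to $f(x)e^{x^\top\Sigma x/2}$. The polynomial has coefficients of size $e^{O(k)}$. A monomial of degree at most $k$ times $e^{-x^\top\Sigma x/2}$ has RKHS norm $e^{O(k\log k)}$. So the Gaussian kernel has every order $\beta<1$.

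## III. Stochastic Semi-Gradient Method

Given $Q_0\in\mathcal H$ and samples $(x_t,r_t,s_t')$, kernel Q-learning is the recursion
$$\delta_t=r_t+\gamma V_{Q_t}(s_t')-Q_t(x_t),\qquad Q_{t+1}=Q_t+\alpha_t\delta_t\kappa_{x_t}.\tag{2}$$
This is the semi-gradient update of [6] before shrinkage and compression, with the averaging parameter equal to 1, as in their experiments.

**Hierarchical Kernels.** Start from the partition $\mathcal P_0=\{\mathcal X\}$. To bisect a cell is to halve it across a longest side. In the *sequential* hierarchy, $\mathcal P_j$ is obtained from $\mathcal P_{j-1}$ by bisecting one cell of largest volume. In the *parallel* hierarchy, every cell is bisected. Let $\mathcal P_j(x)$ be the cell containing $x$. For $0<\rho\le1/32$ and $\lambda_j=\rho^{j+1}$, define
$$\kappa(x,y)=\sum_{j\ge0}(\lambda_j-\lambda_{j+1})\frac{\mathbb 1\{y\in\mathcal P_j(x)\}}{\operatorname{vol}\mathcal P_j(x)}.\tag{3}$$
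Cells of $\mathcal P_j$ have volume at least $2^{-j}$, so the series converges uniformly.

Let $\mathcal V_j$ be the space of functions constant on the cells of $\mathcal P_j$, and let $E_j$ average over these cells with respect to Lebesgue measure. Put $\mathcal V_{-1}=\{0\}$, $E_{-1}=0$ and $D_j=E_j-E_{j-1}$. Then $\|D_jf\|\le\|f\|$. The Lebesgue integral operator of (3) is $\sum_j\lambda_jD_j$, and $\|h\|_{\mathcal H}^2=\sum_j\|D_jh\|_{L^2}^2/\lambda_j$.

**Remark 1** (Origin of the constant). Suppose the mean over a bisected cell adapts instantly, while the difference between its halves adapts at unit speed. If the target varies in time $\tau$ as $e^{z\tau}$, the value on one half responds to the targets on the two halves with weights $(1\pm m)/2$, where $m=1/(1+z)$. The largest gain is
$$\max_{\operatorname{Re}z\ge0}\frac{|1+m|+|1-m|}{2}=\max_{0\le u\le1}\frac{\sqrt{1+3u}+\sqrt{1-u}}2=\frac2{\sqrt3}.\tag{4}$$
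Indeed, $m$ lies in the disc $|m|^2\le\operatorname{Re}m$, and by convexity the maximum is on its boundary, where $u=|m|^2=\operatorname{Re}m$. It is attained at $z=i/\sqrt2$. We will show that an MDP can exploit this gain for any kernel of order $\beta>1/d$, hierarchical or not.

## IV. Convergence Analysis

**Assumption 1.** The samples are i.i.d. The law $\mu$ of $x_t$ has a density $w$ with $1/B\le w\le B$.

**Assumption 2.** The kernel is bounded and measurable, $\mathcal H$ is separable, and $x\mapsto\kappa_x\in\mathcal H$ is continuous at almost every point.

**Assumption 3.** The step-sizes are deterministic and positive, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

Assumption 1 rules out poor exploration as a cause of failure. Assumption 2 holds for all continuous kernels and for (3).

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\gamma>\sqrt3/2$, and suppose that $\kappa$ has order $\beta>1/d$. There are a control problem with a $C^\infty$ transition density and a constant $c>0$ such that, for every $Q_0\in\mathcal H$ and all step-sizes satisfying Assumption 3,*
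$$\limsup_{t\to\infty}\|Q_t-Q^*\|\ge c\quad\text{with probability 1}.$$
*The problem can be chosen with $Q^*\in C^\infty$, or alternatively with $Q^*\in\mathcal H$. The same statements hold for evaluation.*

**Corollary 1.** *Let Assumptions 1–3 hold, with $\gamma>\sqrt3/2$ and $\beta>1/d$. Whatever the kernel, there is a control problem, and an evaluation problem, with Lipschitz $Q^*$ for which*
$$\limsup_{t\to\infty}\,(\log t)^\beta\|Q_t-Q^*\|=\infty\quad\text{with probability 1}.$$

See Appendix B.

Theorem 1 covers the Gaussian kernel of [6] at every bandwidth whenever $d\ge2$, in particular whenever both states and actions are continuous. The next result shows that a universal kernel can nevertheless be stable, at the best exponent that Corollary 1 allows.

**Theorem 2.** *For every $\gamma<1$ and $B\ge1$ there is $\rho>0$ with the following property. Run (2) with the sequential kernel (3) and $\alpha_t=(t+1)^{-3/4}$, under Assumption 1. In every control or evaluation problem with continuous $Q^*$, we have $\|Q_t-Q^*\|\to0$ with probability 1. If $Q^*$ is Lipschitz, then with probability 1*
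$$\|Q_t-Q^*\|=O\big((\log t)^{-1/d}\big).$$

See Appendix C.

The dynamics in Theorem 2 are arbitrary and may be deterministic. The density $w$ is unknown, $Q^*$ need not belong to $\mathcal H$, and $\mathcal H$ need not be closed under $\mathscr B$. Below the critical discount the rate improves to a polynomial one.

**Theorem 3.** *Let the samples be i.i.d. with $\mu$ uniform. Consider either evaluation with $\gamma<\sqrt3/2$ or control with $\gamma<1/2$. There are $\rho=\rho(\gamma)>0$ and $c=c(\gamma)>0$ such that (2), with the parallel kernel (3) and $\alpha_t=(t+1)^{-3/4}$, converges uniformly with probability 1 whenever $Q^*$ is continuous. If $Q^*$ is Lipschitz, then with probability 1*
$$\|Q_t-Q^*\|=O(t^{-c/d}).$$

See Appendix C.

Thus, under uniform sampling, the discount at which polynomial rates become impossible is exactly $\sqrt3/2$ for evaluation. For control with $q\ge1$, we have only located it in $[1/2,\sqrt3/2]$.

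## V. Practical Considerations

**Regularization.** The update in [6] also multiplies $Q_t$ by $1-\alpha_t\lambda_{\rm reg}$. Theorem 1 remains true for all sufficiently small $\lambda_{\rm reg}$, because the extra term is absorbed into the perturbation $\mathsf E_i$ in (11).

**Model Order.** Appendix C divides time into stages $J=0,1,\dots$ of geometrically growing length. During stage $J$, the proof uses only upper bounds on the gains $\lambda_l$ with $l>J$. These gains may therefore be set to zero during that stage. The method of Theorem 2 then stores $O(\log t)$ coefficients at time $t$.

**Scope.** Theorem 1 is a worst-case statement about a fixed kernel and the update (2). It is consistent with good behavior on particular benchmarks, and it does not apply to shrinking bandwidths or target networks. It shows that, once the effective horizon $1/(1-\gamma)$ exceeds $4+2\sqrt3\approx7.46$, a general polynomial guarantee requires changing the algorithm.

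## VI. Conclusion

We have determined how far the choice of kernel can stabilize Q-learning at long horizons. Uniform convergence in all problems with continuous $Q^*$ is possible at every discount. Above $\sqrt3/2$, the best rate over all kernels is $(\log t)^{-1/d+o(1)}$, and the usual kernels can fail to converge at all. The exact critical discount for control, and the extension to data from a single trajectory, remain open.

## References

[1] C. Watkins, *Learning from Delayed Rewards*, Ph.D. thesis, Cambridge, 1989.

[2] J. Tsitsiklis, "Asynchronous stochastic approximation and Q-learning," *Machine Learning*, 1994.

[3] L. Baird, "Residual algorithms: Reinforcement learning with function approximation," *ICML*, 1995.

[4] J. Tsitsiklis and B. Van Roy, "An analysis of temporal-difference learning with function approximation," *IEEE Trans. Automat. Control*, 1997.

[5] R. Sutton and A. Barto, *Reinforcement Learning: An Introduction*, 2nd ed., 2018.

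[6] A. Koppel, E. Tolstaya, E. Stump and A. Ribeiro, "Nonparametric stochastic compositional gradient descent for Q-learning in continuous Markov decision problems," arXiv:1804.07323.

[7] G. Gordon, "Stable function approximation in dynamic programming," *ICML*, 1995.

[8] D. Ormoneit and Ś. Sen, "Kernel-based reinforcement learning," *Machine Learning*, 2002.

[9] C. Szepesvári and W. Smart, "Interpolation-based Q-learning," *ICML*, 2004.

[10] D. Shah and Q. Xie, "Q-learning with nearest neighbors," *NeurIPS*, 2018.

[11] S. Zhang, H. Yao and S. Whiteson, "Breaking the deadly triad with a target network," *ICML*, 2021.

[12] S. Wang, "Q-measure-learning for continuous state RL: Efficient implementation and convergence," arXiv:2603.03523.

[13] S. Wang, "Q-learning with stable infinite-dimensional linear function approximation," arXiv:2608.22636.

[14] F. Melo, S. Meyn and M. I. Ribeiro, "An analysis of reinforcement learning with function approximation," *ICML*, 2008.

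[15] Q. Cai, Z. Yang, J. Lee and Z. Wang, "Neural temporal-difference learning converges to global optima," *NeurIPS*, 2019.

[16] J. Sirignano and K. Spiliopoulos, "Asymptotics of reinforcement learning with neural networks," *Stochastic Systems*, 2022.

[17] D. Ghosh and M. Bellemare, "Representations for stable off-policy reinforcement learning," *ICML*, 2020.

[18] J. Achiam, E. Knight and P. Abbeel, "Towards characterizing divergence in deep Q-learning," arXiv:1903.08894.

[19] C. Xiao et al., "Understanding and leveraging overparameterization in recursive value estimation," *ICLR*, 2022.

[20] M. Dahleh and Y. Ohta, "A necessary and sufficient condition for robust BIBO stability," *Systems Control Lett.*, 1988.

[21] D. Lewis, "Finite dimensional subspaces of $L_p$," *Studia Math.*, 1978.

[22] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, 1990.

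[23] M. Fisher and A. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proc. Cambridge Philos. Soc.*, 1958.

[24] V. Borkar, "Stochastic approximation with two time scales," *Systems Control Lett.*, 1997.

## VII. Appendices

### Appendix A: Proof of Auxiliary Results

The hypotheses of Theorem 1 hold throughout this appendix. Let $\mathcal X_0$ be the full-measure set of continuity points of $x\mapsto\kappa_x$. Here suprema are taken over $\mathcal X_0$, spaces are complexified, and $\|\cdot\|_1,\|\cdot\|_2$ refer to $\mu$. We write $\mu(f)=\int f\,d\mu$.

We first make (1) uniform. The Lipschitz functions for which the left side of (1) is at most $kT^{-\beta}$ for all $T\ge1$ form a closed, convex, symmetric set. By Baire's theorem, one of these sets contains a ball about zero in the Lipschitz norm, which includes the supremum norm. Hence for every Lipschitz $f$ and $T\ge1$ there is $h\in\mathcal H$ with
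$$\|f-h\|\le C\|f\|_{\rm Lip}T^{-\beta},\qquad\|h\|_{\mathcal H}\le C\|f\|_{\rm Lip}e^T.\tag{5}$$

Let $\iota:\mathcal H\to L^2(\mu)$ be the inclusion, so that $\iota^*u=\int\kappa_xu(x)\,\mu(dx)$. The operator $K=\iota\iota^*$ is compact and positive semidefinite. For $\operatorname{Re}z>0$ define
$$R(z)u=(\iota^*\iota+z)^{-1}\iota^*u\in\mathcal H.$$
On $L^2(\mu)$ this is $K(K+z)^{-1}$. By the spectral theorem,
$$\|Ru\|_2\le\|u\|_2,\qquad\|Rh\|_{\mathcal H}\le\|h\|_{\mathcal H},\qquad\|Rh-h\|_2\le|z|^{1/2}\|h\|_{\mathcal H}.\tag{6}$$
Also $Ru(x)=\int R(x,y)u(y)\,\mu(dy)$ for a bounded symmetric function $R(x,y)$. Its operator norm for the supremum norm is $\|R\|_\infty=\sup_x\|R(x,\cdot)\|_1<\infty$.

A *mixture* is a Markov operator $Ph(x)=\sum_{j=1}^Np_j(x)\nu_j(h)$, where $(p_j(x))_j$ is a measurable probability vector and the $\nu_j$ are probability measures on $\mathcal X_0$. Call it *unstable* if the compact operator $\mathsf A_P=\iota^*(\gamma P-I)$ on $\mathcal H$ has an eigenvalue $z$ with $\operatorname{Re}z>0$. The eigenvalue equation is equivalent to
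$$v=\gamma R(z)Pv.\tag{7}$$

**Proposition 1.** *Some mixture is unstable.*

The proof is by contradiction and uses two lemmas.

**Lemma 1.** *If no mixture is unstable, then $\sup_{\lambda>0}\|R(\lambda z_0)\|_\infty<\infty$ whenever $\operatorname{Re}z_0>0$.*

*Proof.* Define
$$S(z)u=Ru+\frac{\gamma\mu(Ru)}{1-\gamma\mu(R1)}R1.$$
The denominator has modulus at least $1-\gamma$ by (6). Direct computation gives
$$Su=R\big(u+\gamma\mu(Su)\big),\qquad Ru=Su-\gamma\mu(Ru)S1,\qquad|\mu(Su)|\le\frac{\|u\|}{1-\gamma}.$$
Fix $x\in\mathcal X_0$. For measurable $u:\mathcal X\to[0,1]$, the function
$$F_u(z)=\gamma\big[S(z)u(x)-\mu(S(z)u)\big]$$
is holomorphic on $\operatorname{Re}z>0$ and real for $z>0$.

Suppose $F_u(z)=1/\tau$ with $\tau\in(0,1]$. Then $v=S(z)u$ is nonzero and solves (7) for the mixture $Ph=(1-\tau u)\mu(h)+\tau u\,h(x)$. This is excluded, so $F_u$ omits $[1,\infty)$.

Therefore $\sqrt{1-F_u}$ maps the right half-plane into itself. The hyperbolic distance between $\lambda$ and $\lambda z_0$ does not depend on $\lambda$, so the Schwarz–Pick lemma gives
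$$|1-F_u(\lambda z_0)|\le C\big(1-F_u(\lambda)\big)\le C\big(2+|F_1(\lambda)|\big).$$
The last step uses $F_u=F_1-F_{1-u}$ and $F_{1-u}(\lambda)<1$. Since $S1=R1/(1-\gamma\mu(R1))$, we have $|F_1(\lambda)|\le C\|R(\lambda)1\|$. Taking suprema over $x$ and $u$, and using $\|R\|_\infty\le2\|S\|_\infty$, we obtain
$$\max\{\|R(\lambda z_0)\|_\infty,\|R(\lambda)\|_\infty\}\le C_1\big(1+\|R(\lambda)1\|\big).$$

Choose $h\in\mathcal H$ with $\|1-h\|\le1/(2C_1)$. By (6),
$$\|R(\lambda)1\|\le\|R(\lambda)\|_\infty/(2C_1)+C\|h\|_{\mathcal H}.$$
Together, the last two displays give a bound independent of $\lambda$. ∎

The next lemma produces many nearly disjoint inputs of two kinds. The operator $R$ reproduces the first kind, and on average multiplies the second by $m$.

**Lemma 2.** *Let $\operatorname{Re}z_0>0$, $m=1/(1+z_0)$ and $|\zeta|=1$. Suppose $\sup_\lambda\|R(\lambda z_0)\|_\infty<\infty$. For every $\varepsilon>0$ and integer $L\ge1$, there are $\lambda>0$, a probability measure $\nu\ll\mu$, and jointly measurable functions $\varphi_x,\psi_x:\mathcal X\to[-1,1]$ such that, for $R=R(\lambda z_0)$ and $x\sim\nu$:*

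*i. $\mathbb E|R\varphi_x(x)-1|\le\varepsilon$;*

*ii. $\mathbb E\operatorname{Re}\big[\zeta(R\psi_x(x)-m)\big]\ge-\varepsilon$;*

*iii. $\mathbb E\big[|\varphi_x(y)|+|\psi_x(y)|\big]\le2L^{-1/2}$ for every $y$.*

*Proof.* Fix $\beta'<\beta$ and $\eta>0$ with $1+2\eta<\beta'd$. Constants may depend on $L$, and $o(1)$ refers to the limit $k\to\infty$ for the index $k$ chosen next.

*Step 1: a narrow spectral band.* Divide $\mathcal X$ into $n^d$ equal cubes, and let $f$ take independent uniform signs on them. For the spectral projections $\Pi_I$ of $K$, define the probability measure
$$\varpi(I)=\mathbb E\|\Pi_If\|_2^2=\sum_{\text{cubes }c}\|\Pi_I\mathbb 1_c\|_2^2.$$
Fix a large $k_0$. Finitely many eigenvalues exceed $e^{-k_0}$, and each eigenvector contributes at most $Bn^{-d}$. So their total mass tends to zero as $n\to\infty$.

Each realization of $f$ is within $1/10$ in $L^2$ of a function with Lipschitz norm at most $Cn$. Put $k_1=\lfloor n^{1/\beta'}\rfloor$ and apply (5) with $T=k_1/4$. Since $\|\Pi_{[0,e^{-k_1}]}h\|_2\le e^{-k_1/2}\|h\|_{\mathcal H}$, we get
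$$\|\Pi_{[0,e^{-k_1}]}f\|_2\le\tfrac1{10}+Cn\big(k_1^{-\beta}+e^{-k_1/4}\big).$$
Thus, for large $n$, the interval $(e^{-k_1},e^{-k_0}]$ has mass at least $1/2$.

As $\sum_{k\ge k_0}k^{-1-\eta}<1/2$, some interval $(e^{-k-1},e^{-k}]$ with $k_0\le k<k_1$ has mass at least $k^{-1-\eta}$. Split it into $\lceil k^\eta\rceil$ intervals of equal logarithmic length and keep the heaviest. Write $\Pi$ for its projection, $\varpi$ for its mass, and $\lambda$ for a point in it. Then $k$ can be made arbitrarily large, and
$$\varpi\ge\tfrac12k^{-1-2\eta},\qquad n^{-d}\le k^{-\beta'd}=o(\varpi).\tag{8}$$

*Step 2: a subspace of spread-out functions.* Let $\mathbf f=(f_1,\dots,f_L)$ consist of independent copies of $f$. The matrix $(\langle\mathbb 1_c,\Pi\mathbb 1_{c'}\rangle)$ is positive semidefinite, with trace $\varpi$ and norm at most $Bn^{-d}$. So $\langle f_l,\Pi f_{l'}\rangle$ has mean $\varpi\mathbb 1\{l=l'\}$ and variance at most $2Bn^{-d}\varpi=o(\varpi^2)$. Fix a realization such that
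$$\varpi/2\le\|\Pi(e\cdot\mathbf f)\|_2^2\le2\varpi\quad\text{for all unit }e\in\mathbb R^L.$$

On the range of $\Pi$, define the real symmetric operator
$$M=\operatorname{Re}\big[\zeta\big(K(K+\lambda z_0)^{-1}-m\big)\big].$$
Its $L^2$ operator norm is at most $Ck^{-\eta}$. For $0\le\tau\le k^\eta$, the eigenvalues of $e^{-\tau M}$ therefore lie between two positive constants. Put $F_\tau=e^{-\tau M}\Pi\mathbf f$, coordinatewise. For unit $e$ we have $|e\cdot\mathbf f|\le\sqrt L$, and hence
$$\|e\cdot F_\tau\|_2\le C\sqrt\varpi,\qquad\|e\cdot F_\tau\|_1\ge L^{-1/2}\langle e\cdot\mathbf f,e\cdot F_\tau\rangle\ge c\varpi.\tag{9}$$

*Step 3: change of density.* Minimize
$$\log\int|AF_\tau|\,d\mu-\varepsilon\tau$$
over real $L\times L$ matrices with $\det A=1$ and over $\tau\in[0,k^\eta]$. By (9), the integral is at least $c\varpi\|A\|_{\rm op}\ge c\varpi$, so a minimizer exists. At $\tau=0$ the objective is at least $-C\log k$. At $(I,k^\eta)$ it is at most $C-\varepsilon k^\eta$. So the minimizer has $\tau>0$ when $k$ is large.

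At the minimizer, set $F=AF_\tau/\int|AF_\tau|\,d\mu$ and $d\nu=|F|\,d\mu$. Let $\theta=F/|F|$ where $F\ne0$. Where $F=0$, let $\theta=MF/|MF|$, with $0/0=0$.

Varying $A$ to $e^{\delta Y}A$ with $\operatorname{tr}Y=0$ gives Lewis's condition $\int\theta\theta^\top d\nu=I/L$. Decreasing $\tau$ gives $\int\theta\cdot MF\,d\mu\ge-\varepsilon$.

Set $\psi_x(y)=\theta(x)\cdot\theta(y)$. Lewis's condition and Cauchy–Schwarz give $\mathbb E|\psi_x(y)|\le L^{-1/2}$. By the symmetry of $R$,
$$\mathbb E\,R\psi_x(x)=\int F\cdot R\theta\,d\mu=\int\theta\cdot RF\,d\mu=m+\int\theta\cdot(R-m)F\,d\mu.$$
This proves (ii).

*Step 4: bumps.* Applying (9) to each coordinate of $F$ gives $\|d\nu/d\mu\|_2\le C\varpi^{-1/2}$. Take a grid of side $\ell\asymp k^{-\beta'}$. For each of its cubes $c$, let $\varphi_c(y)=(1-\operatorname{dist}(y,c)/\ell)_+$, and put $\varphi_x=\varphi_c$ for $x\in c$. By Cauchy–Schwarz and (8),
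$$\mathbb E\varphi_x(y)\le\nu\{x:|x-y|\le C\ell\}\le C(\ell^d/\varpi)^{1/2}=o(1).$$
This completes (iii).

By (5) with $T=k/4$, there are $h_c$ with $\max_c\|\varphi_c-h_c\|=o(1)$ and $\|h_c\|_{\mathcal H}\le Ck^{\beta'}e^{k/4}$. Hence
$$\mathbb E|R\varphi_x(x)-1|\le(1+\|R\|_\infty)\,o(1)+C\varpi^{-1/2}\sum_c\|Rh_c-h_c\|_2.$$
By (6) and $\lambda\le e^{-k}$, the last term is at most $k^{O(1)}e^{-k/4}$. This proves (i). ∎

*Proof of Proposition 1.* Suppose that no mixture is unstable. At $z_0=i/\sqrt2$, the number $m=1/(1+z_0)$ satisfies $|\sqrt2+im|=2$. Since $\gamma>\sqrt3/2$, we may move $z_0$ slightly into the right half-plane and keep
$$G:=|\sqrt2+im|/\sqrt3>1/\gamma.$$
Choose $|\zeta|=1$ with $\zeta(\sqrt2+im)/\sqrt3=G$, and $\varepsilon>0$ with $G-5\varepsilon>1/\gamma$. Let $C_0$ be the bound in Lemma 1. Choose $N\ge\pi C_0/\varepsilon$, and then $L$ with $2N^2C_0^2L^{-1/2}\le\varepsilon^2$.

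Apply Lemma 2 with $i\zeta$ in place of $\zeta$, and set
$$u_x=\zeta(\sqrt2\,\varphi_x+i\psi_x)/\sqrt3.$$
Then $|u_x|\le1$ and $\mathbb E\operatorname{Re}Ru_x(x)\ge G-2\varepsilon$. Since $|Ru_x(x)|\le C_0$, the set of $x\in\mathcal X_0$ with $\operatorname{Re}Ru_x(x)\ge G-3\varepsilon$ has $\nu$-measure at least $\varepsilon/C_0$.

Draw $\bar x_1,\dots,\bar x_N$ independently from $\nu$ conditioned on this set. By (iii),
$$\mathbb E\sum_{j\ne l}\int|R(\bar x_j,y)|\,|u_{\bar x_l}(y)|\,\mu(dy)\le N^2C_0\cdot\frac{C_0}\varepsilon\cdot2L^{-1/2}\le\varepsilon.$$
Fix points for which the sum is at most $\varepsilon$.

Let $\chi=e^{2\pi i/N}$, and let $u$ be the pointwise projection of $\sum_j\chi^ju_{\bar x_j}$ onto the closed unit disc. Projection is nonexpansive, so $|u-\chi^ju_{\bar x_j}|\le\sum_{l\ne j}|u_{\bar x_l}|$. Thus $v=Ru$ satisfies
$$\operatorname{Re}\big[\chi^{-j}v(\bar x_j)\big]\ge G-4\varepsilon,\qquad|v(\bar x_j)|\le C_0.$$
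Every direction is within angle $\pi/N$ of some $\chi^j$. So the convex hull of the values $v(\bar x_j)$ has support function at least $G-5\varepsilon>1/\gamma$ in every direction, and it contains the disc of radius $1/\gamma$.

Triangulating this hull gives measurable probability weights with $u(x)=\gamma\sum_jp_j(x)v(\bar x_j)$. The mixture $Ph=\sum_jp_j\,h(\bar x_j)$ then satisfies (7) with $z=\lambda z_0$ and $v\neq0$, a contradiction. ∎

### Appendix B: Proof of Theorem 1 and Corollary 1

A nonzero eigenvalue of a compact operator moves only slightly under a small perturbation in operator norm. In the mixture of Proposition 1 we may therefore replace the $\nu_j$ by finitely supported measures, move their atoms slightly within $\mathcal X_0$, and mollify the weights. This gives points $\bar x_j=(\bar s_j,\bar a_j)\in\mathcal X_0$ with distinct states, and smooth probability weights $p_j$, such that
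$$\mathsf Ah=\int\kappa_x\Big[\gamma\sum_jp_j(x)h(\bar x_j)-h(x)\Big]\mu(dx)$$
has an eigenvalue with positive real part.

*An invariant cone.* Choose a line $\operatorname{Re}z=\vartheta>0$ that misses the spectrum and lies to the left of this eigenvalue. Let $\Pi_+$ be the finite-rank spectral projection for the spectrum to its right. Since $\mathsf A$ is invertible on the range of $\Pi_+$,
$$\|\Pi_+h\|_{\mathcal H}\le C\|\mathsf Ah\|_{\mathcal H}\le C\|h\|.\tag{10}$$
Since $\Pi_+\mathsf A\ne0$, the vector $\Pi_+\kappa_x$ does not vanish almost everywhere. So for some $c_1\in(0,1/2)$ the cone
$$\mathcal C=\{h\ne0:\|\Pi_+h\|_{\mathcal H}\ge c_1\|h\|_{\mathcal H}\}$$
contains $\kappa_x$ for all $x$ in a set $\mathcal X_+$ of positive measure.

By the spectral gap, we can fix a large $T$ such that every operator within distance 1 of $e^{T\mathsf A}$ maps $\mathcal C$ into itself and at least doubles $\|\Pi_+h\|_{\mathcal H}$ on $\mathcal C$.

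*The problem.* Let $\varepsilon>0$ be small in terms of $T$. Choose $\eta>0$ so that the closed balls of radius $\eta$ about the $\bar s_j$ are disjoint, and so that $\|\kappa_{(s,a)}-\kappa_{\bar x_j}\|_{\mathcal H}\le\varepsilon$ when $|s-\bar s_j|\le\eta$ and $|a-\bar a_j|\le\eta$. Let $\pi:\mathcal S\to\mathcal A$ be smooth and equal to $\bar a_j$ on ball $j$. Put $f(s,a)=-|a-\pi(s)|^2$.

From $x$, select $j$ with probability $p_j(x)$ and draw $s'$ from a smooth density supported in ball $j$. The reward is $f(x)+\sigma$, where $\sigma$ is an independent uniform sign. Since $V_f=0$, we have $Q^*=f$, both for control and for evaluation of $\pi$.

*Non-convergence.* Let $\Omega_t$ be the event that $\|Q_i-f\|\le\eta^2/2$ for all $i>t$. We show that it has probability zero.

Let $j_i$ be the index selected at time $i$, and define $\mathsf A_ih=[\gamma h(\bar x_{j_i})-h(x_i)]\kappa_{x_i}$. These operators are i.i.d., bounded in Hilbert–Schmidt norm, and have mean $\mathsf A$. The martingale $\sum_i\alpha_i(\mathsf A_i-\mathsf A)$ therefore converges almost surely. So the event
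$$\Gamma_t=\Big\{\Big\|\sum_{i=k}^l\alpha_i(\mathsf A_i-\mathsf A)\Big\|_{\rm op}\le\varepsilon\text{ for all }l\ge k>t\Big\}$$
has probability tending to 1.

Consider two runs that differ only in the sign $\sigma_t$, and let $h_i$ be the difference of their iterates. Then $h_{t+1}=\pm2\alpha_t\kappa_{x_t}$. Suppose that $x_t\in\mathcal X_+$, that $\Gamma_t$ occurs, and that both runs lie in $\Omega_t$.

In both runs, the supremum defining $V_{Q_i}(s_i')$ can be restricted to $|a-\bar a_{j_i}|\le\eta$. So the two next-state values differ by $h_i(\bar x_{j_i})$, up to an error $\varepsilon\|h_i\|_{\mathcal H}$. The same holds in evaluation. Hence
$$h_{i+1}=\big(I+\alpha_i(\mathsf A_i+\mathsf E_i)\big)h_i,\qquad\|\mathsf E_i\|_{\rm op}\le C\varepsilon.\tag{11}$$

Divide the times after $t$ into consecutive windows whose step-sizes sum to between $T$ and $T+\sup_{i>t}\alpha_i$. Within a window, the partial products $W_i$ of the factors in (11) have norm and total variation at most $C_T$. Summation by parts bounds all partial sums of $\alpha_i(\mathsf A_i-\mathsf A)W_i$ by $C_T\varepsilon$. By Gronwall's inequality, the product over the window is within $C_T(\varepsilon+\sup_{i>t}\alpha_i)$ of $e^{T\mathsf A}$.

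For small $\varepsilon$ and large $t$, this distance is at most 1, so $\|\Pi_+h_i\|_{\mathcal H}$ doubles over every window. That contradicts (10), because $\|h_i\|\le\eta^2$.

Thus, on $\{x_t\in\mathcal X_+\}\cap\Gamma_t$, at most one value of $\sigma_t$ leads to $\Omega_t$. Let $\mathcal F_t$ be generated by the samples before time $t$. For fixed $t_0$ and all large $t$,
$$\mathbb P(\Omega_{t_0}\mid\mathcal F_t)\le\mathbb P(\Omega_t\mid\mathcal F_t)\le1-\mu(\mathcal X_+)/4.$$
Lévy's zero-one law gives $\mathbb P(\Omega_{t_0})=0$. This proves the theorem with smooth $Q^*$.

The argument did not use the mean reward. To obtain $Q^*\in\mathcal H$, choose $h\in\mathcal H$ with $\|h-f\|\le\eta^2/4$, and take the mean reward $h(x)-\gamma\mathbb E[V_h(s')\mid x]$. Then $Q^*=h$, and the conclusion holds with $c=\eta^2/4$. ∎

*Proof of Corollary 1.* If $\kappa$ has order $\beta$, apply Theorem 1. Otherwise (1) fails for some Lipschitz $f$. Take uniform next states and the reward $f-\gamma\int V_f$, so that $Q^*=f$.

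Suppose some sample path satisfies $\|Q_t-f\|=O((\log t)^{-\beta})$. Then $\delta_t$ is bounded along it, so $\|Q_t\|_{\mathcal H}=O(t)$ by (2). These iterates would verify (1) for $f$, a contradiction. ∎

### Appendix C: Proof of Theorems 2 and 3

In this appendix $K=\sum_j\lambda_jD_j$ and $g(Q)=w\,(\mathscr BQ-Q)$. The conditional mean of $\delta_t\kappa_{x_t}$ is $Kg(Q_t)$. The map $g$ is $2B$-Lipschitz and vanishes at $Q^*$. We work in the uniform closure of $\bigcup_j\mathcal V_j$, which contains $\mathcal H$ and all continuous functions. Distances are in the supremum norm. Unless stated otherwise, $c,C$ depend only on $\gamma$ and $B$.

*Partial equilibria.* Let $E_j^w$ average over the cells of $\mathcal P_j$ with respect to $\mu$. Let $\Phi_jQ$ be the fixed point of the contraction
$$Q'\mapsto(I-E_j^w)Q+E_j^w\mathscr BQ'.$$
It is the unique element of $Q+\mathcal V_j$ satisfying $E_jg(\Phi_jQ)=0$. Put $\Phi_{-1}Q=Q$. Then $\Phi_jQ^*=Q^*$, $\Phi_{j-1}\Phi_j=\Phi_j$, and
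$$\|\Phi_jQ-\Phi_jQ'\|\le\frac2{1-\gamma}\operatorname{dist}(Q-Q',\mathcal V_j).\tag{12}$$

Define $y_j=D_j(Q-\Phi_jQ)$ and $U_j=\Phi_{j-1}Q-\Phi_jQ\in\mathcal V_j$, so that $D_jU_j=y_j$. Apply (12) at level $j-1$ to $Q$ and $\Phi_jQ$, and then telescope. This gives
$$\|y_j\|\le\|U_j\|\le C\|y_j\|,\qquad\|Q-\Phi_jQ\|+\|D_jg(Q)\|\le C\sum_{i\le j}\|y_i\|.\tag{13}$$

The first lemma says that each level contracts once the coarser levels are in equilibrium.

**Lemma 3.** *In the setting of Theorem 2 or Theorem 3, there are norms $|\cdot|_j$ on the ranges of the $D_j$, with $\|y\|\le|y|_j\le C\|y\|$, such that for all $Q$ and all $0\le\alpha\le c$,*
$$|y_j+\alpha D_jg(\Phi_{j-1}Q)|_j\le(1-c\alpha)|y_j|_j.$$

*Proof.* Write $y=y_j$, $U=U_j$ and $u=\mathscr B\Phi_{j-1}Q-\mathscr B\Phi_jQ$, so that $\|u\|\le\gamma\|U\|$. The two equilibrium conditions give
$$D_jg(\Phi_{j-1}Q)=(E_jw)(E_j^wu-U).\tag{14}$$

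*Sequential hierarchy.* The range of $D_j$ is one-dimensional. The claim is trivial if $y=0$. Otherwise (14) equals $-ky$ for a scalar $k$, and $|k|\le C$ by (13).

For $j\ge1$, (14) vanishes outside the bisected cell, so $|U|\le\gamma\|U\|$ there. Hence $|U|$ attains its maximum in that cell. On that cell, $U$ is a constant plus $y$, and $y$ takes two opposite values. So the maximum is attained on a half where $U$ and $y$ have the same sign.

On that half, (14) has the opposite sign and modulus at least $(1-\gamma)\|U\|/B$. Thus $k\ge(1-\gamma)/B$. For $j=0$ we have $U=y$, and the same bound holds. Take $|\cdot|_j=\|\cdot\|$.

*Parallel hierarchy, control.* Here $w=1$, so $U=E_{j-1}u+y$, and (14) equals $D_ju-y$. Therefore
$$\|U\|\le\frac{\|y\|}{1-\gamma},\qquad\|D_ju\|\le\frac{\gamma}{1-\gamma}\|y\|.$$
For $\gamma<1/2$, the supremum norm again works.

*Parallel hierarchy, evaluation.* Now $u=\gamma PU$ for a fixed Markov operator $P$. So (14) equals $-L_jy$ for a linear map $L_j$ of norm at most $1/(1-\gamma)$. Complexify, and suppose $(z+L_j)y=f$ with $\operatorname{Re}z\ge0$. With $m=1/(1+z)$, we have $y=m(D_ju+f)$, and therefore
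$$U=(E_{j-1}+mD_j)u+mf.$$
By (4), the operator $E_{j-1}+mD_j$ has norm at most $2/\sqrt3$. Hence
$$\|y\|\le\|U\|\le\frac{\|f\|}{1-2\gamma/\sqrt3}.$$

The resolvent of $-L_j$ is thus bounded on $\operatorname{Re}z\ge0$, uniformly in $j$ and $P$. A Neumann series extends the bound to $\operatorname{Re}z\ge-c'$, and Cauchy's formula gives $\|e^{-\tau L_j}y\|\le Ce^{-c'\tau}\|y\|$. Define $|y|_j=\sup_{\tau\ge0}e^{c'\tau}\|e^{-\tau L_j}y\|$. Then $|y-\alpha L_jy|_j\le(e^{-c'\alpha}+C\alpha^2)|y|_j$, which suffices. ∎

The second lemma couples all the levels. Write $o_j=\operatorname{dist}(Q^*,\mathcal V_j)$.

**Lemma 4.** *There is $\rho=\rho(\gamma,B)>0$ with the following property. Let $\alpha_t=(t+1)^{-3/4}$ and $H>0$, and suppose*
$$Q_{t+1}=Q_t+\alpha_tK\big(g(Q_t)+e_t\big),\qquad\|Q_0\|_{\mathcal H}\le H,\qquad\|e_t\|\le H(t+1)^{-1/8}.$$
*Then $\|Q_t-Q^*\|\le C\omega_{J(t)}$, where $J(t)=\frac{\log t}{4\log(1/\rho)}+O(1)$ does not depend on $H$, and*
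$$\omega_J=4^{-J}H+\max_{-1\le i\le J}4^{i-J}o_i.$$

*Proof.* We choose a large $b$, then a large $\Lambda$, then a small $\rho$. Until the last line, $c,C$ do not depend on these choices.

Put $t_{-1}=0$, and let $t_J$ be the first time such that $\sum_{t_{J-1}\le t<t_J}\alpha_t\ge\Lambda/\lambda_J$. This sum is at most $2\Lambda/\lambda_J$. Call $[t_{J-1},t_J]$ stage $J$, and let $J(t)$ be a stage containing $t$.

On stage $J$ we have $(t+1)^{-1/8}\le2\rho^{J/2}$. So $b^J\|e_t\|\le2\omega_J$ provided $b\sqrt\rho\le1/4$. We also have $\omega_{J-1}\le4\omega_J$ and $\|D_lQ_0\|\le(2\rho)^{l/2}H\le4^{-l}H$.

Let $y_j(t)$ correspond to $Q_t$. Compare $g(Q_t)$ with $g(\Phi_{j-1}Q_t)$ using (13), and bound the movement of $\Phi_jQ_t$ using (12). Lemma 3 gives
$$|y_j(t+1)|_j\le(1-c\alpha_t\lambda_j)|y_j(t)|_j+C\alpha_t\lambda_j\Big(\sum_{i<j}\|y_i(t)\|+\|e_t\|\Big)+C\alpha_t\sum_{l>j}\lambda_l\|D_lg(Q_t)\|.$$

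Set $Y_J(t)=\max_{j\le J}b^{J-j}|y_j(t)|_j$. In the last sum, use (13) for $l\le J$, and use $\|g(Q_t)\|\le C\|Q_t-Q^*\|$ for $l>J$. For $j\le J$ this yields
$$b^{J-j}|y_j(t+1)|_j\le\big[1-\alpha_t\lambda_j(c-C/b-Cb\rho)\big]Y_J(t)+C\alpha_t\lambda_j\big(\rho\|Q_t-Q^*\|+b^J\|e_t\|\big).$$
We require $C/b+Cb\rho\le c/2$.

Let $m_J$ and $z_J$ be the maxima over stage $J$ of $\|Q_t-Q^*\|$ and $\operatorname{dist}(Q_t,\mathcal V_J)$. Since $\lambda_j\ge\lambda_J$, the positive part of $Y_J(t)-C(\rho m_J+\omega_J)$ contracts by the factor $1-c\alpha_t\lambda_J/2$ at each step of the stage.

Write $a_J=Y_J(t_{J-1})$ and $v_J=Y_J(t_J)$, with $v_{-1}=0$ and $z_{-1}=\|Q_0\|\le CH$. Then
$$\begin{aligned}
v_J&\le e^{-c\Lambda/2}a_J+C(\rho m_J+\omega_J),\\
m_J&\le C(a_J+\rho m_J+z_J+\omega_J),\\
a_J&\le b\,v_{J-1}+C(z_{J-1}+\omega_{J-1}),\\
z_J&\le C\omega_J+C\Lambda\sum_{i=0}^J\rho^{J+1-i}(m_i+\omega_i).
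\end{aligned}$$
The first inequality is the contraction just noted. The second splits $Q_t-Q^*$ at $\Phi_JQ_t$ and uses (12) and (13). The third uses $\|y_J\|\le\|U_J\|\le C\operatorname{dist}(Q-Q^*,\mathcal V_{J-1})$. The fourth sums the increments of the levels above $J$.

Let a hat denote the maximum, over $J\le J_0$, of a quantity divided by $\omega_J$. Since $\omega_i\le4^{J-i}\omega_J$,
$$\hat z\le C+C\Lambda\rho(\hat m+1),\qquad\hat a\le4be^{-c\Lambda/2}\hat a+Cb(\rho\hat m+1)+C\hat z.$$
Choose $\Lambda$ with $4be^{-c\Lambda/2}\le1/2$. It follows that $\hat m\le C(b+\Lambda)(\rho\hat m+1)$. For small $\rho$, this bounds $\hat m$ independently of $J_0$. ∎

We now return to the stochastic recursion (2). From here on, constants may also depend on the reward bound. Let
$$\xi_t=\delta_t\kappa_{x_t}-Kg(Q_t),\qquad M_t=1+\max_{i\le t}\|Q_i\|.$$
The $\xi_t$ are martingale differences in $\mathcal H$ with $\|\xi_t\|_{\mathcal H}\le CM_t$. The martingale $\sum_t\alpha_t(t+1)^{1/8}\xi_t/M_t$ is bounded in mean square. So its partial sums are bounded in norm by an almost surely finite random variable $Z$.

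Fix $n$, and for $t\le n$ put $N_t=\sum_{i=t}^{n-1}\alpha_i\xi_i$. Since $M_i$ increases and $(i+1)^{-1/8}$ decreases, summation by parts gives
$$\|N_t\|_{\mathcal H}\le CZM_n(t+1)^{-1/8}.$$

The sequence $\tilde Q_t=Q_t+N_t$ satisfies the recursion of Lemma 4, with $e_t=g(Q_t)-g(\tilde Q_t)$ and $H=1+\|Q_0\|_{\mathcal H}+CZM_n$. Continue it past time $n$ with $e_t=0$. As $\tilde Q_n=Q_n$,
$$\|Q_n-Q^*\|\le C\,4^{-J(n)}\big(1+\|Q_0\|_{\mathcal H}+ZM_n\big)+C\max_{-1\le i\le J(n)}4^{i-J(n)}o_i.\tag{15}$$

For large $n$ the coefficient of $M_n$ is below $1/2$, so $M_n$ is almost surely bounded. If $Q^*$ is continuous, then $o_i\to0$, and (15) proves uniform convergence.

Finally, let $Q^*$ be Lipschitz. In the sequential hierarchy $o_i=O(i^{-1/d})$, so the right side of (15) is $O((\log n)^{-1/d})$. This proves Theorem 2. In the parallel hierarchy $o_i=O(2^{-i/d})$, so it is $O(n^{-c/d})$ with $c=\log2/(4\log(1/\rho))$. This proves Theorem 3. ∎
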